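\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Optimal continuity bound for the conditional entropy]
{Optimal continuity bound for the quantum conditional entropy under
energy constraints and a gap condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Using the operator layer cake theorem of Cheng and Liu, we extend the optimal
continuity bound for the von Neumann entropy of [Becker, Datta, Jabbour and
Shirokov, arXiv:2410.02686] to the conditional entropy $S(A|B)$ of states with
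bounded energy on $A$. Both states may be entangled, they need not commute, and
$B$ is unrestricted. We assume that the Hamiltonian satisfies the Gibbs
hypothesis and has a non-degenerate ground state, and that the bound $\eps$ on
the trace distance obeys an explicit condition involving the spectral gap. The
exact modulus of continuity is then the bound for the von Neumann entropy plus
one explicit term. For one bosonic mode with mean photon number at most $E$,
the condition holds whenever $\eps\le E/(2E+3)$. Under the analogous condition
we obtain an optimal semicontinuity bound, in which one state has bounded
energy and the other has bounded Schmidt number. Counterexamples show that a
gap condition cannot be avoided.
\end{abstract}

\maketitle

\section{Introduction}

A continuity bound limits the change of an entropic quantity between two states
$\rho,\sigma$ with $\frac12\|\rho-\sigma\|_1\le\eps$. For the von Neumann
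entropy $S$ in finite dimensions, such a bound was found by Fannes
\cite{Fannes} and made sharp by Audenaert \cite{Aud}. In infinite dimensions
one needs a constraint, usually on the mean value of a Hamiltonian $H$. After
work of Winter \cite{Winter} and of Becker, Datta and Jabbour \cite{BDJ}, the
optimal bound was obtained by Becker, Datta, Jabbour and Shirokov
\cite[Theorem~1]{BDJS}. In the notation of Section~\ref{sec:prelim}, it states
that $\Tr H\rho\le E$ implies
\begin{equation}\label{old}
 S(\rho)-S(\sigma)\le \eps F_H^+(E/\eps)+h(\eps)
\end{equation}
for $\eps$ up to an explicit threshold, beyond which the optimal bound is
$F_H(E)$.

Many applications involve a second system $B$ and the conditional entropy
$S(A|B)$. For finite-dimensional $A$, bounds independent of $B$ go back to
\cite{AF,Winter}. Sharp bounds were first found in special cases
\cite{AS,Wilde,BLT,ABD}. Berta, Costa Rico, Kossmann, Lami and Zeiss
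\cite{BCKLZ} recently proved the sharp bound in general, together with a
refinement in terms of the Schmidt number; see also \cite{CL2}. They name the
energy-constrained problem as a further direction. For that problem,
asymptotically tight bounds are given in \cite{Winter,Sh1}, and more accurate
ones for quantum-classical or commuting states in \cite{Sh2,Sh3}. To our
knowledge, the exact modulus of continuity over all states has not been
determined in any interval of small $\eps$, even for one bosonic mode.

Our aim is to compute this modulus, that is, the quantity
\[
 \Delta(\eps)=\sup\bigl\{S(A|B)_\rho-S(A|B)_\sigma \bigm|
 \Tr H\rho_A\le E,\ \Tr H\sigma_A\le E',\
 \tfrac12\|\rho-\sigma\|_1\le\eps\bigr\},
\]
where $B$ is arbitrary. Under the Gibbs hypothesis and the gap condition
\eqref{gap}, we prove that
\begin{equation}\label{new}
 \Delta(\eps)=\eps F_H^+(E/\eps)+h(\eps)+\eps F_H(E'/\eps).
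\end{equation}
Thus quantum side information adds exactly one term to \eqref{old}. The gap
condition requires a non-degenerate ground state. For finitely many
oscillators it holds for all small $\eps$, and for two or more modes it holds
for any given $\eps<1$ once $E$ is large. Unlike the result of \cite{BDJS}, ours
does not cover every $\eps$ and every $H$. We show that \eqref{new} is false
when the gap is too small, and we do not determine $\Delta(\eps)$ when
\eqref{gap} fails.

The proof rests on the integral formulas of Frenkel \cite{Frenkel}, Cheng and
Liu \cite{CL}, and Liu, Hirche and Cheng \cite{LHC}. The idea of deriving
continuity bounds from such formulas is due to Berta, Lami and Tomamichel
\cite{BLT}. From \cite{BCKLZ} we take the idea of testing both states against
operators built from $\sigma$ and $\sigma_B$ alone. The main new step is
Theorem~\ref{thm:ground}, which uses the isolated ground state to reach the
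exact value.

\medskip
\noindent\textbf{Outline and summary of the results.}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and states the known results
that we use.
\item Section~\ref{sec:main} contains the optimal one-sided bounds
(Theorem~\ref{thm:main}), the resulting continuity bound
(Corollary~\ref{cor}), and a discussion of the gap condition.
\item Section~\ref{sec:proof} proves two finite-dimensional inequalities
(Theorems~\ref{thm:rel} and~\ref{thm:ground}) and deduces
Theorem~\ref{thm:main} from them.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Hilbert spaces are separable, logarithms are natural, and
$h(x)=-x\log x-(1-x)\log(1-x)$. Let $\{\ket i\}_{i\ge0}$ be an orthonormal
basis of $\HH_A$, and let
\[
 H=\sum_{i=0}^\infty h_i\proj i,\qquad 0=h_0\le h_1\le\cdots .
\]
Throughout we assume the \emph{Gibbs hypothesis}
\begin{equation}\label{gibbs}
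 Z(\beta):=\Tr e^{-\beta H}<\infty\quad\text{for all }\beta>0,
\end{equation}
and we put $Z_+(\beta)=Z(\beta)-1$.

For $x>0$ there is a unique $\beta=\beta_H(x)>0$ such that
$\gamma_H(x)=e^{-\beta H}/Z(\beta)$ has mean energy $x$. For $x>h_1$ there is a
unique $\beta=\beta_H^+(x)>0$ such that
$\gamma_H^+(x)=Z_+(\beta)^{-1}\sum_{i\ge1}e^{-\beta h_i}\proj i$ has mean energy
$x$. Both inverse temperatures decrease to $0$ as $x\to\infty$. As in
\cite{BDJS}, we denote the entropies of these states by
\begin{equation}\label{F}
 F_H(x)=\beta_H(x)x+\log Z(\beta_H(x)),\qquad
 F_H^+(x)=\beta_H^+(x)x+\log Z_+(\beta_H^+(x)).
\end{equation}
Their derivatives are $\beta_H(x)$ and $\beta_H^+(x)$. States of finite energy
have finite entropy \cite{Wehrl}.

Let $D(\rho\|\omega)=\Tr\rho(\log\rho-\log\omega)$ be the relative entropy; in
finite dimensions we allow unnormalized $\omega>0$. For a state $\rho$ of $AB$
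with $S(\rho_A)<\infty$, the conditional entropy is \cite{Kuz}
\[
 S(A|B)_\rho=S(\rho_A)-I(A{:}B)_\rho,\qquad
 I(A{:}B)_\rho=D(\rho\|\rho_A\otimes\rho_B).
\]
It is finite, and equals $S(\rho)-S(\rho_B)$ if $S(\rho_B)<\infty$. The entropy
and the mutual information are lower semicontinuous. A state has \emph{Schmidt
number} at most $k$ if it lies in the closed convex hull of the pure states of
Schmidt rank at most $k$ \cite{TH}. Local channels increase neither the mutual
information nor the Schmidt number.

For Hermitian matrices, $X_+$ is the positive part of $X$, and $\{X>Y\}$ is the
projector onto the support of $(X-Y)_+$. For positive definite $X$ and $T$, the
operator layer cake theorem \cite[Theorem~B.1]{CL} says that
\begin{equation}\label{cake}
 \int_0^\infty\{X>tT\}\,dt=\LL_T(X):=\int_0^\infty(T+u)^{-1}X(T+u)^{-1}\,du .
\end{equation}
Note that $\Tr Y\LL_T(X)=\Tr X\LL_T(Y)$ and $\Tr T\LL_T(X)=\Tr X$. By
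\cite[Proposition~4.1]{LHC},
\begin{equation}\label{log}
\begin{aligned}
 \log X-\log T&=\int_1^\infty\bigl(\{X>tT\}-\{T>tX\}\bigr)\frac{dt}t\\
 &=\int_0^\infty\bigl(\{X>tT\}-\mathbf 1_{t<1}\,I\bigr)\frac{dt}t .
\end{aligned}
\end{equation}
The second line follows by substituting $t\mapsto1/t$ in the second term, since
$X-tT$ is singular for only finitely many $t$.

\section{Main results}\label{sec:main}

Fix $E>0$ and $\eps\in(0,1)$ with $\eps h_1<E$. We call a pair of states
$(\rho,\sigma)$ of $AB$ \emph{admissible} if
\[
 \Tr H\rho_A\le E,\qquad \tfrac12\|\rho-\sigma\|_1\le\eps,
\]
and $\sigma$ obeys the constraint of one of the following two settings, chosen
in advance.
\begin{itemize}
\item[(I)] $\Tr H\sigma_A\le E'$ for a given $E'>0$. Here we put
$L=F_H(E'/\eps)$ and $\beta'=\beta_H(E'/\eps)$.
\item[(II)] $\sigma$ has Schmidt number at most a given $k$, and
$S(\sigma_A)<\infty$; its energy is unrestricted. Here we put $L=\log k$ and
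$\beta'=0$.
\end{itemize}
In both settings, let
\[
 \beta=\beta_H^+(E/\eps),\qquad \kappa=(\beta+\beta')h_1 .
\]
The \emph{gap condition} is that
\begin{equation}\label{gap}
 \eps\left(e^\theta-1+\frac{e^{-\theta}+2e\theta}{Z_+(\beta)}\right)\le\theta
 \quad\text{for some }\theta\in(0,\kappa/2].
\end{equation}
In particular, it requires $h_1>0$.

\begin{theo}[One-sided bounds for the conditional entropy of energy-constrained
states]\label{thm:main}
Let $H$ satisfy \eqref{gibbs}, let $E>0$ and $\eps\in(0,1)$ satisfy
$\eps h_1<E$, and consider either setting.

\smallskip
(A) If the gap condition \eqref{gap} holds, then for every system $B$ and every
admissible pair,
\begin{equation}\label{main}
 S(A|B)_\rho-S(A|B)_\sigma\le\eps F_H^+(E/\eps)+h(\eps)+\eps L .
\end{equation}

(B) The right-hand side cannot be lowered. If $\dim\HH_B=\infty$, some
admissible pair gives equality in \eqref{main}. In setting (II),
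$\dim\HH_B\ge k+1$ suffices.

\smallskip
(C) The gap condition cannot be omitted. Suppose that $\dim\HH_B=\infty$, that
$k\ge2$ in setting (II), and that
\begin{equation}\label{fail}
 \eps\log\left(1+\frac1{Z_+(\beta)}\right)>(1-\eps)\kappa .
\end{equation}
Then some admissible pair violates \eqref{main}.
\end{theo}

\begin{rem}
For trivial $B$ and $k=1$, inequality \eqref{main} becomes \eqref{old}, which is
proved in \cite{BDJS} without a gap condition. Part (C) shows that entanglement
makes such a condition necessary; for instance, \eqref{fail} always holds if
$h_1=0$. For small $\kappa$ and large $Z_+(\beta)$, conditions \eqref{gap} and
\eqref{fail} read, to leading order,
\[
 \frac{\eps}{1-\eps}\le\frac{\kappa Z_+(\beta)}2
 \qquad\text{and}\qquad
 \frac{\eps}{1-\eps}>\kappa Z_+(\beta).
\]
In this regime the two thresholds differ by a factor of two.
\end{rem}

\begin{rem}\label{rem:range}
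Let $h_1>0$. In either setting, \eqref{gap} holds in the following cases.
\begin{itemize}
\item[(a)] $h_{i+1}/h_i\to1$, $E>0$ is fixed, and $\eps$ is small enough. This
covers every finite system of harmonic oscillators.
\item[(b)] $\lambda Z(\lambda)\to\infty$ as $\lambda\to0$, $\eps\le\eps_0<1$,
and $E$ exceeds a constant depending only on $H$ and $\eps_0$. This covers
oscillators with at least two modes.
\end{itemize}
Indeed, take $\theta=\beta h_1/2$, which tends to $0$ as $E/\eps\to\infty$. The
left-hand side of \eqref{gap}, divided by $\theta$, is then
\[
 (1+O(\theta))\left(\eps+\frac{2\eps}{h_1\beta Z_+(\beta)}\right).
\]
This gives (b). For (a), the definition of $\beta$ yields
$\eps/(\beta Z_+(\beta))=E/\sum_i\beta h_ie^{-\beta h_i}$. The sum tends to
infinity as $\beta\to0$, because the number of eigenvalues in
$[1/\beta,2/\beta]$ does.
\end{rem}

Exchanging the two states in setting (I) gives a two-sided bound.

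\begin{corr}[Continuity bound for the conditional entropy of energy-constrained
states]\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, suppose that \eqref{gap} holds
in setting (I) with $E'=E$. Then
\begin{equation}\label{two}
 |S(A|B)_\rho-S(A|B)_\sigma|\le\eps F_H^+(E/\eps)+h(\eps)+\eps F_H(E/\eps)
\end{equation}
whenever $\Tr H\rho_A,\Tr H\sigma_A\le E$ and
$\frac12\|\rho-\sigma\|_1\le\eps$. Equality is attained if $\dim\HH_B=\infty$.
\end{corr}

\begin{example}
Let $H$ be the number operator of one mode, so that $h_i=i$. Take $E'=E$ and
put $u=\eps/E<1$. Then $e^{-\beta}=1-u$, $e^{\beta'}=1+u$ and
$Z_+(\beta)=(1-u)/u$. Choose $\theta=\kappa/2=\operatorname{artanh}u$. Since
$\theta\ge u$ and $e^\theta\le1/(1-u)$,
\[
 \frac{e^\theta-1}{\theta}\le\frac{1+e^\theta}2\le1+\frac{u}{2(1-u)},\qquad
 \frac{e^{-\theta}}{\theta Z_+(\beta)}=\frac{u}{\theta\sqrt{1-u^2}}
 \le1+\frac{u^2}{1-u}.
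\]
As $\frac12+2e<6$, for $u<1/3$ the left-hand side of \eqref{gap}, divided by
$\theta$, is at most
\[
 \eps\left(2+\frac{u(6+u)}{1-u}\right)\le\frac{2\eps}{1-3u}.
\]
So \eqref{gap} holds if $2\eps+3u\le1$. Evaluating \eqref{F}, we conclude that
for every $E>0$ and $0<\eps\le E/(2E+3)$ the optimal continuity bound is
\[
 |S(A|B)_\rho-S(A|B)_\sigma|\le
 h(\eps)+(E+\eps)\log(E+\eps)-(E-\eps)\log(E-\eps)-2\eps\log\eps .
\]
On the other hand, $\log(1+1/Z_+(\beta))=\beta>\beta'$. By part (C), this
inequality is false for $2/3\le\eps<\min\{1,E\}$.
\end{example}

\section{Auxiliary results and the proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Preliminary results: two finite-dimensional inequalities}

Let $\rho$ be a positive definite state and $\omega$ a positive definite
operator on a finite-dimensional space. For $t>0$, define
\begin{equation}\label{m}
 m(t)=1-\Tr(\rho-t\omega)_+
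 =\min_{0\le R\le I}\bigl[\Tr\rho(I-R)+t\Tr\omega R\bigr].
\end{equation}
Taking $R=0$ and $R=I$ shows that $0\le m(t)\le\min\{1,t\Tr\omega\}$. We may
therefore define
\[
 J(s)=\int_0^s m(t)\,\frac{dt}t-m(s),\qquad s>0 .
\]
The first result bounds a difference of relative entropies in terms of $J$,
which does not involve $\sigma$.

\begin{theo}[A difference of relative entropies with two reference
operators]\label{thm:rel}
Let $\rho,\omega$ be as above, and let $\sigma$ be a positive definite state
with $\frac12\|\rho-\sigma\|_1\le\eps<1$. Suppose that an operator $T>0$ and a
number $K>0$ satisfy
\[
 \sigma\le KT,\qquad \Tr\omega\LL_T(\sigma)\le1 .
\]
Then, for $0<s\le(1-\eps)K$,
\[
 D(\sigma\|T)-D(\rho\|\omega)\le-(1-\eps)\log(1-\eps)+\eps\log\frac Ks+J(s).
\]
\end{theo}

The second result bounds $J$ in terms of the population outside a distinguished
vector of $A$. Operators on $A$ are identified with their tensor products with
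$I_B$ where appropriate.

\begin{theo}[A ground-state inequality]\label{thm:ground}
Let $\rho$ be a positive definite state of a finite-dimensional system $AB$.
Let $P$ be a rank-one projector on $A$, let $Q=I-P$, and let
$\omega=W\otimes\rho_B$, where $W>0$ and $W=P+QWQ$. If $\eps,b,\theta>0$ satisfy
\begin{equation}\label{hyp}
 be^{-2\theta}\Tr QW\le\eps,\qquad
 \eps(e^\theta-1)+b(e^{-\theta}+2e\theta)\le\theta,
\end{equation}
then
\[
 J(eb)\le\eps+2\theta\Tr Q\rho_A .
\]
\end{theo}

\subsection{Proof of Theorem~\ref{thm:rel}}

Put $c=1-\eps$, $R_t=\{c\sigma>tT\}$ and $r(t)=\Tr\omega R_t$. By \eqref{cake},
\begin{equation}\label{budget}
 \int_0^\infty r(t)\,dt=c\Tr\omega\LL_T(\sigma)\le c .
\end{equation}
Formula \eqref{log} gives
\[
 D(\sigma\|T)+\log c
 =\int_0^\infty\bigl(\Tr\sigma R_t-\mathbf 1_{t<1}\bigr)\frac{dt}t .
\]
Next, $\Tr\rho\{\rho>t\omega\}=1-m(t)+t\Tr\omega\{\rho>t\omega\}$. Hence
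\eqref{cake} and \eqref{log} give Frenkel's formula in the form
\[
 D(\rho\|\omega)=1+\int_0^\infty\bigl(1-m(t)-\mathbf 1_{t<1}\bigr)\frac{dt}t .
\]
Subtracting, and writing $n(t)=\Tr\sigma(I-R_t)\ge0$, we obtain
\begin{equation}\label{diff}
 D(\sigma\|T)-D(\rho\|\omega)
 =-\log c-1+\int_0^\infty\bigl(m(t)-n(t)\bigr)\frac{dt}t .
\end{equation}
The bound on the trace distance and \eqref{m} imply that, for all $t,v>0$,
\begin{equation}\label{n}
 n(t)\ge\Tr\rho(I-R_t)-\eps\ge m(v)-v\,r(t)-\eps .
\end{equation}

We estimate the integrand of \eqref{diff} on three intervals.
\begin{itemize}
\item For $t\ge cK$ we have $R_t=0$, so $m(t)-n(t)=m(t)-1\le0$.
\item For $s\le t<cK$, inequality \eqref{n} with $v=t$ gives
$m(t)-n(t)\le\eps+t\,r(t)$.
\item For $t<s$, we use $n(t)\ge(t/s)\,n(t)$ and then \eqref{n} with $v=s$.
This gives
\[
 m(t)-n(t)\le m(t)+\frac ts\bigl(\eps-m(s)\bigr)+t\,r(t).
\]
\end{itemize}
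By \eqref{budget}, the integral in \eqref{diff} is thus at most
$\eps\log(cK/s)+J(s)+\eps+c$. Since $\eps+c=1$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:ground}}

Put
\[
 p=\Tr Q\rho_A,\qquad t_0=be^{-2\theta},\qquad t_1=be^{-\theta},\qquad
 s=eb,\qquad w=\eps/t_0 .
\]
Then $t_0<t_1<s$, and $\Tr QW\le w$ by \eqref{hyp}. Let
$\Theta_t=(\rho-t\omega)_+$, so that $\rho\le t\omega+\Theta_t$. We study the
amount by which the test $P$ misses the minimum in \eqref{m}:
\begin{equation}\label{x}
 x(t):=p+t-m(t)=\Tr\Theta_t-\Tr P(\rho-t\omega)\ge\Tr Q\Theta_t .
\end{equation}
Here we used $\Tr P\omega=1$. Finally, let
\[
 R=\{\rho>s\omega\},\qquad y=\Tr\bigl[(P\otimes\rho_B)(I-R)\bigr]\ge0 .
\]
We derive two lower bounds on $x(t)$ in terms of $x(s)$ and $y$.

First, $\omega\ge P\otimes\rho_B$ implies $\Tr\omega R\ge1-y$. For $t\le s$ it
follows that
\[
 \Tr\Theta_t\ge\Tr(\rho-t\omega)R\ge\Tr\Theta_s+(s-t)(1-y),
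\]
that is,
\begin{equation}\label{first}
 x(t)\ge x(s)-(s-t)y .
\end{equation}

Second, since $P$ has rank one,
$P\otimes\rho_B=P\rho P+P\otimes\Tr_A(Q\rho Q)$. We insert
$\rho\le s\omega+\Theta_s$ into the first term and $\rho\le t\omega+\Theta_t$
into the second. This yields
\[
 (1-s-tw)\,P\otimes\rho_B\le P\Theta_sP+P\otimes\Tr_A(Q\Theta_tQ).
\]
Take the trace against $I-R$. The last term contributes at most
$\Tr Q\Theta_t$. Because $(I-R)\Theta_s^{1/2}=0$ and $P+Q=I$, the other term on
the right contributes
\[
 \|(I-R)P\Theta_s^{1/2}\|_2^2=\|(I-R)Q\Theta_s^{1/2}\|_2^2\le\Tr Q\Theta_s ,
\]
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. With \eqref{x}, we conclude
that for all $t>0$,
\begin{equation}\label{second}
 x(t)\ge(1-s-tw)y-x(s).
\end{equation}

Now integrate \eqref{second} over $[t_0,t_1]$ and \eqref{first} over $[t_1,s]$
against $dt/t$. Since $\log(t_1/t_0)=\theta$, $\log(s/t_1)=1+\theta$ and
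$w(t_1-t_0)=\eps(e^\theta-1)$, we get
\begin{align*}
 \int_{t_0}^{t_1}x(t)\frac{dt}t
 &\ge\bigl[\theta(1-s)-\eps(e^\theta-1)\bigr]y-\theta x(s),\\
 \int_{t_1}^{s}x(t)\frac{dt}t&\ge(1+\theta)x(s)-(s\theta+t_1)y .
\end{align*}
In the sum of these inequalities, the coefficient of $y$ is
$\theta-\eps(e^\theta-1)-b(e^{-\theta}+2e\theta)$, which is non-negative by
\eqref{hyp}. Therefore
\begin{equation}\label{key}
 \int_{t_0}^s x(t)\,\frac{dt}t\ge x(s).
\end{equation}

To finish, use $m(t)\le t(1+w)$ on $(0,t_0]$ and $m(t)=p+t-x(t)$ on $[t_0,s]$.
By \eqref{key},
\begin{align*}
 J(s)&\le(1+w)t_0+(1+2\theta)p+(s-t_0)-\int_{t_0}^sx(t)\frac{dt}t
 -\bigl(p+s-x(s)\bigr)\\
 &\le wt_0+2\theta p=\eps+2\theta p .
\end{align*}
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent A) Put $K=Z(\beta')$ in setting (I) and $K=k$ in setting (II). In both
cases $K\ge1$.

\smallskip
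\emph{Finite dimensions.} Suppose first that $A$ is restricted to the span of
$\ket0,\dots,\ket n$ and that $B$ is finite-dimensional. The numbers $\beta$,
$\beta'$, $Z_+(\beta)$ and $K$ keep their original values. We claim that
\begin{equation}\label{linear}
 S(A|B)_\rho-S(A|B)_\sigma\le\beta\Tr H\rho_A+\beta'\Tr H\sigma_A
 +h(\eps)+\eps\log\bigl(KZ_+(\beta)\bigr)
\end{equation}
whenever $\frac12\|\rho-\sigma\|_1\le\eps$ and, in setting (II), $\sigma$ has
Schmidt number at most $k$. Mixing both states with the same small amount of
the maximally mixed state preserves these assumptions. By continuity, we may
assume that $\rho,\sigma>0$.

Take $\theta$ from \eqref{gap}, put $P=\proj0$ and $Q=I-P$, and define
\begin{gather*}
 G=e^{\beta'H},\qquad W=P+e^{2\theta}Qe^{-\beta H},\qquad b=\eps/Z_+(\beta),\\
 T=G\otimes\sigma_B,\qquad \omega=W\otimes\rho_B .
\end{gather*}
Then \eqref{hyp} holds, by \eqref{gap} and because
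$\Tr QW\le e^{2\theta}Z_+(\beta)$. Since $e^\theta-1\ge\theta$, it also follows
that $eb\le(1-\eps)/2$. So $s=eb$ is allowed in Theorem~\ref{thm:rel}. We check
the two remaining hypotheses of that theorem.

Let $\psi=\sum_j\sqrt{\lambda_j}\,u_j\otimes v_j$ be a Schmidt decomposition of
a unit vector, with at most $k$ terms in setting (II). Taking the inverse of
the marginal $\psi_B$ on its support, we have
\[
 \langle\psi|G^{-1}\otimes\psi_B^{-1}|\psi\rangle
 =\sum_j\langle u_j|G^{-1}|u_j\rangle\le K .
\]
Hence $\proj\psi\le K\,G\otimes\psi_B$. The state $\sigma$ is a mixture of such
pure states, so $\sigma\le KT$.

The operators $W$ and $G$ are diagonal, and the eigenvalues of $WG^{-1}$ are $1$
and $e^{2\theta-(\beta+\beta')h_i}$ for $i\ge1$. They are at most $1$ because
$2\theta\le\kappa$. Computing block by block,
\[
 \LL_T(\omega)=WG^{-1}\otimes\LL_{\sigma_B}(\rho_B)
 \le I\otimes\LL_{\sigma_B}(\rho_B).
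\]
Thus
$\Tr\omega\LL_T(\sigma)=\Tr\sigma\LL_T(\omega)
\le\Tr\sigma_B\LL_{\sigma_B}(\rho_B)=1$.

Theorems~\ref{thm:rel} and~\ref{thm:ground} now give
\begin{align*}
 D(\sigma\|T)-D(\rho\|\omega)
 &\le-(1-\eps)\log(1-\eps)+\eps\log\frac K{eb}+\eps+2\theta\Tr Q\rho_A\\
 &=h(\eps)+\eps\log\bigl(KZ_+(\beta)\bigr)+2\theta\Tr Q\rho_A .
\end{align*}
On the other hand, $\log G=\beta'H$ and $\log W=2\theta Q-\beta H$, so that
\begin{align*}
 D(\sigma\|T)&=-S(A|B)_\sigma-\beta'\Tr H\sigma_A,\\
 -D(\rho\|\omega)&=S(A|B)_\rho-\beta\Tr H\rho_A+2\theta\Tr Q\rho_A .
\end{align*}
The terms $2\theta\Tr Q\rho_A$ cancel, which proves \eqref{linear}. For an
admissible pair, \eqref{F} shows that the right-hand side of \eqref{linear} is
at most that of \eqref{main}.

\smallskip
\emph{The general case.} Let $\Pi_n=\sum_{i\le n}\proj i$, and consider the
channel
\[
 X\mapsto\Pi_nX\Pi_n+\Tr[(I-\Pi_n)X]\,\proj0
\]
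on $A$. Define a channel on $B$ in the same way, using any orthonormal basis.
Let $\rho^{(n)},\sigma^{(n)}$ be the images of an admissible pair under the
product of these channels. The trace distance, the energies and the Schmidt
number do not increase. So this pair is admissible, and it satisfies
\eqref{main} by the finite-dimensional case.

We have $\rho^{(n)}\to\rho$ in trace norm. Monotonicity and lower
semicontinuity give $I(A{:}B)_{\rho^{(n)}}\to I(A{:}B)_\rho$. With
$q_n=\Tr\Pi_n\rho_A\to1$, we also have
\[
 S(\rho^{(n)}_A)\le q_nS(\Pi_n\rho_A\Pi_n/q_n)+h(q_n)\le S(\rho_A)+h(q_n).
\]
The last step follows from concavity, because $\Pi_n\rho_A\Pi_n$ has the same
non-zero eigenvalues as $\rho_A^{1/2}\Pi_n\rho_A^{1/2}\le\rho_A$. By lower
semicontinuity, $S(\rho_A^{(n)})\to S(\rho_A)$. Hence
$S(A|B)_{\rho^{(n)}}\to S(A|B)_\rho$. The same argument applies to $\sigma$, and
\eqref{main} passes to the limit.

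\medskip
\noindent B) Choose a unit vector $f_0\in\HH_B$ and a pure state $\Psi$ of $AB$
whose marginal $\Psi_B$ is supported on $f_0^\perp$. In setting (I), let $\Psi$
purify $\gamma_H(E'/\eps)$. In setting (II), let it be maximally entangled of
Schmidt rank $k$. In both cases $S(\Psi_B)=L$. The pair
\[
 \rho=\bigl[(1-\eps)\proj0+\eps\gamma_H^+(E/\eps)\bigr]\otimes\proj{f_0},
 \qquad \sigma=(1-\eps)\proj{0,f_0}+\eps\Psi
\]
is admissible; here $\rho_A$ is the extremal state of \cite{BDJS}. We have
$S(A|B)_\rho=h(\eps)+\eps F_H^+(E/\eps)$. Moreover $S(\sigma)=h(\eps)$ and
$S(\sigma_B)=h(\eps)+\eps L$, so $S(A|B)_\sigma=-\eps L$. This gives equality
in \eqref{main}.

\medskip
\noindent C) We perturb the pair from B) by entangling its common part. Put
$c=1-\eps$, let $f_0,f_1\in\HH_B$ be orthonormal, and for small $q>0$ let
\[
 \psi_q=\sqrt{1-q}\,\ket{0,f_0}+\sqrt q\,\ket{1,f_1}.
\]
Let $U_q$ be the rotation in the plane of $\ket{0,f_0}$ and $\ket{1,f_1}$ that
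takes $\ket{0,f_0}$ to $\psi_q$, extended by the identity. Put
$\gamma=e^{-\beta H}/Z(\beta)$ and $\bar E=\Tr H\gamma$, and define $x_q$ by
\begin{equation}\label{xq}
 \eps(1-q)x_q+\eps q\bar E+cqh_1=E .
\end{equation}
Then $x_q=E/\eps+O(q)$, so $x_q>h_1$ for small $q$. Let $\Psi_q$ be a pure state
whose $B$-marginal is supported on $\{f_0,f_1\}^\perp$. In setting (I), let it
purify $\gamma_H((E'-cqh_1)/\eps)$. In setting (II), let it be maximally
entangled of Schmidt rank $k$. Define
\begin{gather*}
 \tau_q=(1-q)\gamma_H^+(x_q)\otimes\proj{f_0}+q\,\gamma\otimes\proj{f_1},\\
 \rho_q=c\proj{\psi_q}+\eps U_q\tau_qU_q^*,\qquad
 \sigma_q=c\proj{\psi_q}+\eps\Psi_q .
\end{gather*}

The state $\tau_q$ is diagonal and vanishes on $\ket{0,f_0}$. Conjugation by
$U_q$ moves some of its weight from $\ket{1,f_1}$ to $\ket{0,f_0}$, and the
off-diagonal terms that it creates vanish in both marginals. By \eqref{xq}, the
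energy of $\rho_q$ is therefore at most $E$. Also, the $B$-marginal of $\rho_q$
is diagonal with weight at most $q$ on $f_1$, so its entropy is at most $h(q)$
for $q\le1/2$. The state $\sigma_q$ has energy $E'$ in setting (I), and Schmidt
number at most $k$ in setting (II), as $k\ge2$. Since
$\frac12\|\rho_q-\sigma_q\|_1\le\eps$, the pair is admissible.

The summands in each of the three mixtures have orthogonal supports, as do the
$B$-marginals of the two summands of $\sigma_q$. Hence
\begin{align*}
 S(A|B)_{\rho_q}&\ge h(\eps)-c\,h(q)+\eps(1-q)F_H^+(x_q)
 +\eps q\bigl(\beta\bar E+\log Z(\beta)\bigr),\\
 -S(A|B)_{\sigma_q}&=c\,h(q)+\eps L-\beta'cqh_1+o(q).
\end{align*}
By \eqref{F}, $F_H^+(x_q)=\beta x_q+\log Z_+(\beta)+o(q)$. Adding the two lines
and using \eqref{xq}, we find
\begin{align*}
 S(A|B)_{\rho_q}-S(A|B)_{\sigma_q}\ge{}&\eps F_H^+(E/\eps)+h(\eps)+\eps L\\
 &+q\left[\eps\log\frac{Z(\beta)}{Z_+(\beta)}-c\kappa\right]+o(q).
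\end{align*}
The bracket is positive by \eqref{fail}, so \eqref{main} fails for small $q$.
This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
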